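# Exponential Horizon Dependence of Separable Slope Learning with Two or More Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

Nascimento and Powell proved that a pure exploitation algorithm, which learns the slopes of concave value functions, converges for single asset problems. We study its multi-asset version, which keeps one slope vector per asset. We assume that each period is a network flow problem and that the optimal value functions are exactly separable, so there is no approximation error.

Let the slopes start at zero, and let each stepsize be a deterministic function of the iteration number and the slope's update count. We construct a two asset problem with horizon $T$, capacities $O(T)$ and bounded prices on which each of the first $2^{\Omega(T/\log T)}$ iterations has expected loss at least $1/8$. This holds for both the leveling and the Euclidean projection. Refitting the slopes by least squares on all past data also leaves a constant loss after that many iterations.

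For the Euclidean projection with constant stepsize $N^{-1/2}$, we prove upper bounds on the average loss over $N$ iterations. Consider $d$ assets, with capacities and numbers of information states at most $2dT$. The best constant $C$ in a bound $CN^{-1/5}$ is polynomial in $T$ for $d=1$ and is $d^{\Theta(T)}$ for $d\ge2$.

## 1 Introduction

We construct an inventory system that limits how far the results of Nascimento & Powell (2007) can be extended beyond a single asset. Their SPAR-MultiPeriod algorithm always takes the decision that is best for its current value function approximation. It updates the two slopes next to the visited asset level and then restores concavity by a projection. They prove almost sure convergence and leave the rate open.

With several assets, the standard approach is to keep one concave piecewise linear function per asset and to decide by

$$x_t^n\in\arg\max_x\Big\{C_t(W_t^n,x)+\sum_i \bar V_{ti}^{n-1}(W_t^n,R_{ti}(x))\Big\}.$$

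Methods of this type are used in fleet management (Godfrey & Powell (2002), Topaloglu & Powell (2006)) and energy storage (Salas & Powell (2018)). The usual reservation about them is that the optimal value function need not be separable. Powell et al. (2004) prove convergence for two-stage problems when it is. One might therefore expect a multistage problem with separable optimal value functions to be about as easy as a single asset problem. We show that it can be exponentially harder for this method.

The later convergence theorems of Nascimento & Powell (2009, 2013) and Jiang & Powell (2015) are asymptotic. Liang et al. (2026) prove regret bounds, polynomial in the horizon, for pure exploitation methods that estimate the law of the exogenous information. Their results cover tabular problems and, under further assumptions, linear features. Our two asset example has only $O(T)$ states per period, so a tabular method can handle it. The difficulty comes from averaging the sample slopes separately for each asset.

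Exponential lower bounds under exact representability are known in other settings. Weisz et al. (2021) treat planning with linear action-value functions and very large action sets. Closer to our mechanism, Jia et al. (2024) show that state aggregation in offline policy evaluation can increase the concentrability coefficient exponentially in the horizon. Neither result concerns slopes in a concave flow problem, sampled along the learner's own decisions. Harmonic stepsizes are also known to make Q-learning very slow (Szepesvári (1997), Even-Dar & Mansour (2003)). A different deterministic schedule cures that slowdown, but not ours.

The idea that a rare event can dominate a chain of coarse conditional expectations comes from economics; see Harrison & Kreps (1978), Rubinstein (1989) and Morris et al. (1995). Here the coarse observers are the assets, each of which sees only its own level.

We make three contributions: a) a lower bound for two or more assets with zero initial slopes, valid for all deterministic stepsize rules based on iteration and update counts; b) a lower bound for least squares refitting, which has no stepsizes; and c) upper bounds for the Euclidean projection with a constant stepsize. The upper bounds match the order $d^{\Theta(T)}$ and show that one asset needs only polynomially many iterations.

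Sections 2 and 3 define the problem class and the algorithm. Section 4 proves the lower bounds and section 5 the upper bounds. Section 6 lists what remains open. Supporting proofs are in the appendix.

## 2 The Network Class and Its Model

There are $d$ assets and periods $t=0,\dots,T$, without discounting. The information $W_t$ is an exogenous Markov chain with at most $K$ values per period. The initial level $R_{-1}\in\mathbb Z_+^d$ may be random and is independent of the chain.

For each $t$ and each value $w$ of $W_t$ we are given a directed network with integer capacities. It has a sink, $d$ *entry nodes*, and $d$ *holding arcs* that end at the sink. Entry node $i$ has supply $R_{t-1,i}$, and the other nodes except the sink have fixed integer supplies. The decision $x$ is an integer flow. The flow on holding arc $i$ is the post-decision level $R_{ti}$, and the capacity of this arc is at most $B$. The remaining arcs carry unit profits, whose total is $C_t(w,x)$. Purchases are arcs that leave the sink.

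We assume that a feasible flow exists for every $R_{t-1}$ within the preceding capacities. To fix the unit of money, we assume that the absolute unit profits sum to at most 3 along every simple undirected path from an entry node to the sink.

The optimal value functions are $V_T^*=0$ and

$$V^*_{t-1}(w,R)=\mathbb E\Big[\max_x\big\{C_t(W_t,x)+V_t^*(W_t,R_t(x))\big\}\,\Big|\,W_{t-1}=w,\ R_{t-1}=R\Big].$$

Let $v$ consist of one nonincreasing slope vector $v_i$ per asset, and put $V_v(R)=\sum_i\sum_{r=1}^{R_i}v_i(r)$. The problem is *separable* if every $V_t^*(w,\cdot)$ equals a constant plus $V_{v_t^*(w)}$ for such slopes $v_t^*(w)$. Every single asset problem is separable.

Define $F_t(w,R,v)=\max_x\{C_t(w,x)+V_v(R_t(x))\}$, where the entry supplies are $R$. The slope $(i,r)$ is *adjacent* to $R$ if $r\in\{R_i,R_i+1\}$ and $r$ lies between 1 and the capacity. Its *sample slope* is

$$G_t(w,R,v;i,r)=F_t(w,R^{i,r},v)-F_t(w,R^{i,r-1},v),\tag{1}$$

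where $R^{i,r}$ is $R$ with coordinate $i$ replaced by $r$.

The next proposition gives the counterparts of the monotonicity, nonexpansiveness and locality properties used by Nascimento & Powell (2007). It is proved in the appendix.

**Proposition 1.** *Fix $t,w$ and nonincreasing slopes $v,v'$.*

*(i) $F_t$ is concave in each coordinate of $R$. Each sample slope is nondecreasing in $v$, is 1-Lipschitz in $v$ for the maximum norm, and has absolute value at most $3+\|v\|_\infty$.*

*(ii) Let $x$ be optimal for $(R,v)$, and let $E$ be the largest difference between $v$ and $v'$ at slopes adjacent to $R_t(x)$. Then the sample slopes adjacent to $R$ under $v$ and $v'$ differ by at most $E$. Moreover, $x$ is within $dBE$ of optimal for $(R,v')$.*

*(iii) If $d=1$, the map from $v$ to the vector of all sample slopes is nonexpansive in the $\ell_1$ norm.*

## 3 The Separable SPAR-MultiPeriod Algorithm

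Figure 1 applies the SPAR-MultiPeriod update to every asset. Ties may be broken in any nonanticipating way.

> **STEP 0:** Set all slopes $\bar v^0$ to zero and $n=1$. The slopes of period $T$ always remain zero.
>
> **STEP 1:** Draw $R_{-1}^n$ and $W_0^n,\dots,W_T^n$, independently of earlier iterations.
>
> **STEP 2:** For $t=0,\dots,T$, choose a flow attaining $F_t(W_t^n,R_{t-1}^n,\bar v_t^{n-1}(W_t^n))$. Let $R_t^n$ be its holdings.
>
> **STEP 3:** For each $t<T$ and each asset $i$:
>
> **3a:** For $(i,r)$ adjacent to $R_t^n$, compute $\hat v=G_{t+1}(W_{t+1}^n,R_t^n,\bar v_{t+1}^{n-1}(W_{t+1}^n);i,r)$.
>
> **3b:** Set $z(r)=(1-\alpha)\bar v_{ti}^{n-1}(W_t^n,r)+\alpha\hat v$ for these $r$, and copy the other entries.
>
> **3c:** Set $\bar v_{ti}^n(W_t^n)=\Pi z$. Vectors for other information states are unchanged.
>
> **STEP 4:** Increase $n$ and return to STEP 1.

*Figure 1: The separable algorithm.*

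We say that a slope is *updated* when it receives a sample in STEP 3a.

Two projections $\Pi$ are standard. The *leveling* projection of Nascimento & Powell (2007) first averages the two updated entries if they are out of order. It then raises violating entries on their left and lowers violating entries on their right. The *Euclidean* projection, used by Powell et al. (2004), returns the nearest nonincreasing vector. Its last entry is the smallest average of a final segment of $z$. Both projections therefore satisfy

$$\Pi z\text{ is nonincreasing},\qquad \min_r z(r)\le(\Pi z)(\text{last})\le z(\text{last}).\tag{2}$$

The lower bound uses no other property of $\Pi$.

A stepsize rule is *count-based* if the $\nu$-th update of a slope $\sigma=(t,w,i,r)$, when made in iteration $n$, uses $\alpha=\varphi(\sigma,n,\nu)\in[0,1]$. The deterministic function $\varphi$ is arbitrary and may be tuned to the problem. Constant, polynomial and generalized harmonic stepsizes, indexed by $n$ or by $\nu$, are all included.

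We also consider a *refitting* version, which stores all sample paths and replaces STEP 3. For $t=T-1,\dots,0$, it recomputes all past sample slopes of period $t$ using the new slopes of period $t+1$. It then replaces each slope vector by a nonincreasing least squares fit to its samples. Entries to the right of all sampled entries are set to the smaller of zero and the last fitted value. A vector without samples stays zero.

The *loss* $L_n$ is the optimal expected profit minus the expected profit earned in iteration $n$.

## 4 Lower Bound Analysis

We prove the following two theorems.

**Theorem 1.** *Let $k\ge1$. There are separable problems with the following properties, valid for every count-based stepsize rule and every projection satisfying (2).*

*(a) With $d=2$, $K=2$, $B=2k+2$ and $T=O(k\log 2k)$,*
$$L_n\ge 1/8\qquad\text{for all }n\le 2^k/16.$$

*(b) With any $d\ge2$, $K=d$, $B\le2dk$ and $T=50k+1$, and writing $\rho=1/(1+\sqrt{d-1})$,*
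$$L_n\ge \frac{\rho\,2^{-k/40}}{16}\qquad\text{for all }n\le\Big\lceil \frac{2^{-k/80}\rho^{-k}}{4}\Big\rceil .$$

**Theorem 2.** *For every $k\ge1$ there is a separable problem with $d=2$, $K=2$, $B=2k+2$ and $T=O(k\log 2k)$ on which the refitting version has $L_{n+1}\ge1/176$ whenever $2^{k-1}<n\le2^k$.*

### 4.1 Outline of the Proofs

One product is stored in a warehouse and on small shelves. Time is divided into $k$ blocks. A stocked warehouse remains stocked in the next block with probability $\rho$.

The level of a stocked shelf need not reveal whether the warehouse behind it is stocked. If the warehouse is empty, the sample slope of the shelf is the shelf's next slope. If the warehouse is full, a missing shelf unit could be replaced, so the sample is at most the warehouse's next slope. The algorithm averages these two cases anew in every period. After enough periods, nearly all the weight rests on the warehouse slope.

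The warehouse slope of each block is thus controlled by that of the next block, which is updated only $\rho$ times as often. In the end, a slope updated in every iteration is controlled by one updated with probability $\rho^k$. We make this precise by tracing an estimate back through the samples that formed it.

### 4.2 Problem Description

The parameters are $d\ge2$, integers $k,m\ge1$, and a price $p\in(0,1)$. Asset 0 is the warehouse and assets $s=1,\dots,d-1$ are the shelves. Put

$$\rho=\frac1{1+\sqrt{d-1}},\qquad M_j=2(d-1)(k-j)+2\quad(0\le j\le k).$$

The following variables are independent, and together form the *scenario*:

- $Z\in\{0,1\}$, with $\mathbb P(Z=1)=1-\rho$;
- $X_1,\dots,X_k$, with $\mathbb P(X_j=0)=\rho$ and $\mathbb P(X_j=s)=(1-\rho)/(d-1)$ for each shelf $s$;
- $Y$, equal to 0 or 2 with probability $1/2$ each.

Initially the shelves are empty and the warehouse holds $M_0-1+Z$ units.

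**Period 0**, also called block 0. One unit may be bought for the warehouse at price $p$. The warehouse capacity is $M_0$.

**Block $j=1,\dots,k$** consists of a dispatch period followed by $m+1$ refill periods.

In the *dispatch period* the information is $X_j$. All stock arriving on the shelves is sold at price 1. The warehouse stock is then allocated as follows.

- If $X_j=0$, each shelf can receive up to 2 units, at a profit of 3 per unit moved. The rest stays in the warehouse, whose capacity is $M_j$.
- If $X_j=s\ge1$, the warehouse must be emptied. Up to $M_{j-1}-2$ units can be sold at price 1, and up to 2 units can be moved to shelf $s$ at no profit. The other shelves have capacity zero.

In a *refill period* the information is constant. Units may be moved from the warehouse to the shelves at no profit. The capacities are $M_j$ for the warehouse and 2 for each shelf.

**Period $T=k(m+2)+1$.** The information is $Y$. Shelf stock is sold at price 1 and warehouse stock at price $Y$.

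Each dispatch has exactly $M_{j-1}$ places for the warehouse stock. Hence every period is feasible, and the problem belongs to the class of section 2.

### 4.3 Problem Class Properties

**Proposition 2.** *The problem is separable. For $t<T$, all optimal shelf slopes equal 1 and all optimal warehouse slopes are at least 1.*

*Proof.* We use backward induction. The claim holds at $T-1$ because $\mathbb EY=1$. In a refill period, doing nothing is optimal by the induction hypothesis, so the slopes are unchanged.

In a dispatch period, incoming shelf stock is sold at price 1. The rest of the value is a concave function of the warehouse level alone. If $X_j=s$, its slopes equal 1. If $X_j=0$, each slope is either 4 or a warehouse slope of the next value function. Taking expectations completes the induction. ∎

We follow only the last entries of certain slope vectors, which we call the *tracked slopes*:

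- $b_t$ is the last warehouse slope in period 0, in a refill period, or in a dispatch period with information 0;
- $a_{t,s}$ is the last slope of shelf $s$ in a refill period, or in a dispatch period with information $s$.

Let $A_j$ be the event $X_1=\dots=X_j=0$. A scenario is *open in block $j$* if $A_j$ holds and $Z=1$.

**Lemma 1.** *For any stepsizes in $[0,1]$, all slopes remain nonnegative and all tracked slopes remain at most 2. For a period $t$ in block $j$, the tracked slopes are updated exactly on the following events.*

| Slope | Event |
|---|---|
| $b_t$ | $A_j$ |
| $a_{t,s}$, dispatch period | $A_{j-1}\cap\{X_j=s\}$ |
| $a_{t,s}$, refill period | $A_{j-1}\cap\{X_j\in\{0,s\}\}$ |

*The sample of a tracked slope is at most its* successor*, defined as follows.*

- *The successor of $b_t$ is $Y$ if $t=T-1$. It is $a_{t+1,s}$ if $t+1$ is a dispatch period with information $s\ge1$. Otherwise it is $b_{t+1}$.*
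- *The successor of $a_{t,s}$ is 1 if $t$ ends the block. Otherwise it is $b_{t+1}$ if the scenario is open in block $j$, and $a_{t+1,s}$ if it is not.*

*Successors are evaluated at the slopes used to compute the sample. All these statements also hold for the refitting version.*

The proof is in the appendix. The lemma shows that the update times of the tracked slopes depend only on the scenarios, whatever purchases the algorithm makes.

### 4.4 Slow Convergence of the Slopes

Put $\theta=1-(1-\rho)^2$ and $\delta=2\theta^{m/2}$.

**Proposition 3.** *If $\delta\le1$, then for every count-based rule and every $n\ge0$,*

$$\mathbb E\,b_0^n\le 1-(1-\delta)^k+2n\rho^k.\tag{3}$$

*Proof.* Fix a tracked slope $\sigma$. Let $\alpha^l$ be its stepsize in iteration $l$, with $\alpha^l=0$ if it is not updated. By Lemma 1 these numbers are functions of the scenarios. By (2) and the zero initialization,

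$$\sigma^n\le\sum_{l\le n}\Big(\alpha^l\prod_{l<l'\le n}(1-\alpha^{l'})\Big)\hat v^l.\tag{4}$$

The weights in (4) sum to at most one.

Given the scenarios, define a random *trace* that starts at $(b_0,n)$. At a pair $(\sigma,n')$, it picks an iteration $l\le n'$ with the weight that (4) gives to $l$ in $\sigma^{n'}$. With the remaining probability it stops with payoff zero. After picking $l$, it looks at the successor of $\sigma$ under scenario $l$:

- if the successor is a slope $\sigma'$, the trace moves to $(\sigma',l-1)$;
- if it is the constant 1, the trace stops with payoff 1, which we call a *sale*;
- if it is $Y$, the trace stops with payoff $Y^l$.

By (4), Lemma 1 and backward induction on the period, $b_0^n$ is at most the conditional expected payoff.

The trace *reaches block $j$* if it makes a pick at the warehouse slope of the period just before that block. The next lemma, proved in the appendix, handles the dependence between the weights and the scenarios.

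**Lemma 2.** *Given that the trace reaches block $j$, it ends with a sale in that block with probability at most $\delta$.*

A sale in block $j$ requires reaching block $j$, which in turn requires that no sale occurred earlier. Hence the probability of no sale is at least $(1-\delta)^k$. The payoff $Y\le2$ is possible only if one of the first $n$ scenarios lies in $A_k$. This has probability at most $n\rho^k$, and (3) follows. ∎

### 4.5 Suboptimality of the Decisions

Suppose that $b_0^n<p$ and that iteration $n+1$ has $Z=0$. The algorithm then declines to buy a unit which, by Proposition 2, is worth at least 1. Therefore

$$L_{n+1}\ge\rho\,(1-p)\,\mathbb P(b_0^n<p).\tag{5}$$

*Proof of Theorem 1.* (a) Here $\rho=1/2$ and $\theta=3/4$. Take $m=\lceil7\ln(16k)\rceil$ and $p=1/2$. Then $\delta\le1/(8k)$, so (3) gives $\mathbb Eb_0^n\le1/4$ for $n\le2^k/16$. Markov's inequality gives $\mathbb P(b_0^n<p)\ge1/2$, and (5) gives the claim.

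(b) The function $\theta^3/\rho=\rho^2(2-\rho)^3$ is increasing on $(0,1/2]$ and equals $27/32$ at $1/2$. Thus $\theta^3\le\rho$. Take $m=48$. Then $\delta\le2\rho^8\le1/128$, and so $1-\delta\ge2^{-1/80}$.

Put $\gamma=2^{-k/80}/2$ and $p=1-\gamma/2$. For $n\le\gamma\rho^{-k}/2$, inequality (3) gives $\mathbb Eb_0^n\le1-\gamma$. By Markov's inequality,

$$\mathbb P(b_0^n<p)\ge1-\frac{1-\gamma}{1-\gamma/2}\ge\frac\gamma2.$$

Now (5) gives $L_{n+1}\ge\rho\gamma^2/4$, which is the stated bound. ∎

**Remark.** The particular rule suggested by Nascimento & Powell (2007) uses one over the number of visits to the current *level*. It is not count-based in our sense, but a simpler argument covers it.

Insert $22k-1$ idle periods after period 0. This does not affect the proofs above. The first $22k$ periods then share their warehouse level, which takes two values. They therefore share their stepsizes, whose sum over $n\le2^k$ iterations is at most $2+2\ln n\le4k$. Iterating (4) over strictly decreasing iteration indices gives

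$$b_0^n\le2(4k)^{22k}/(22k)!<1/2.$$

So Theorem 1(a) holds for this rule too. This argument reflects the known weakness of harmonic stepsizes and does not need a second asset.

### 4.6 Refitting by Least Squares

In Theorem 1 the error comes from the initial value of rarely updated slopes. We now show that one noisy observation can have the same effect.

*Proof of Theorem 2.* Take $d=2$, $p=1/2$ and $m=\lceil512\ln(4k)\rceil$. Let $\mathcal E$ be the event that exactly one of the first $n$ scenarios lies in $A_k$, and that this scenario has $Z=1$ and $Y=0$. Then

$$\mathbb P(\mathcal E)=\tfrac14\,n2^{-k}(1-2^{-k})^{n-1}\ge\frac1{8e}\ge\frac1{22}.$$

Condition on $\mathcal E$. The other $n-1$ scenarios are independent, each conditioned to lie outside $A_k$. Let $N_j$ count the scenarios in $A_{j-1}$, let $O_j$ count those open in block $j$, and put $\mu_j=2^{k-j}$.

The variable $N_j-1$ is binomial with mean at most $2\mu_j$. The variable $O_j-1$ is binomial with mean at least $(\mu_j-1)/4$. Chebyshev's inequality gives

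$$\mathbb P(N_j>8\mu_j\mid\mathcal E)\le\frac1{18\mu_j},\qquad \mathbb P(O_j<\mu_j/8\mid\mathcal E)\le\frac{16}{\mu_j}.$$

Sum the first bound over all $j$, and the second over those $j$ with $\mu_j\ge128$. The total is at most $1/9+1/4$. For the remaining $j$ we have $O_j\ge1\ge\mu_j/64$. So, with conditional probability at least $1/2$, every fraction $f_j=O_j/N_j$ is at least $1/512$.

The last entry of a nonincreasing least squares fit is at most the mean of its own samples. Let $\beta_j$ be the fitted $b_t$ in the last period of block $j$. On $\mathcal E$ we have $\beta_k=0$. By Lemma 1, every $b_t$ in block $j$ is at most $\beta_j$. In the first $m$ refill periods of the block,

$$a_{t,1}\le(1-f_j)\,a_{t+1,1}+f_j\beta_j,$$

while $a_{t,1}\le1$ in the last one. It follows that both tracked slopes of the dispatch period are at most $\beta_j+(1-f_j)^m$. Hence so is $\beta_{j-1}$.

Summing over blocks gives $b_0^n\le k(511/512)^m\le1/4$ with probability at least $1/44$. Inequality (5) completes the proof. ∎

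## 5 Upper Bound Analysis

In this section the algorithm of Figure 1 runs for $N$ iterations with the Euclidean projection and the constant stepsize $\alpha=N^{-1/2}$. Theorem 1 covers this choice. Write $\bar L_N=N^{-1}\sum_{n\le N}L_n$.

By Proposition 1(i), all optimal, estimated and sampled slopes of period $t$ are at most $3(T-t)$ in absolute value. Let $E_t^n$ be the largest error of $\bar v_t^{n-1}(W_t^n)$ at the slopes adjacent to $R_t^n$, so that $E_T^n=0$. The loss is the expected sum of the one-period optimality gaps with respect to $V^*$. Proposition 1(ii) therefore gives

$$L_n\le dB\sum_{t<T}\mathbb E\,E_t^n.\tag{6}$$

Below, $\mathcal F_t^n$ denotes the history up to the decision of period $t$ in iteration $n$.

### 5.1 Several Assets

**Theorem 3.** *For every separable problem, with the Euclidean projection and $\alpha=N^{-1/2}$,*
$$\bar L_N\le3dBT^2\sqrt{KB+8}\;(2d)^{T/2}N^{-1/4}.$$

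*Proof.* Put $\Lambda=3T$. By separability, a sample slope computed from $v^*_{t+1}$ has conditional mean equal to the corresponding entry of $v_t^*$, whatever the levels of the other assets. By Proposition 1(ii), the actual sample therefore has a conditional bias $y$ with $y^2\le\mathbb E[(E_{t+1}^n)^2\mid\mathcal F_t^n]$.

If an updated slope has error $x$, STEP 3b changes its squared error in conditional expectation by at most

$$2\alpha x(y-x)+4\Lambda^2\alpha^2\le-\alpha x^2+\alpha y^2+4\Lambda^2\alpha^2 .$$

At most $2d$ slopes are updated per period. The projection does not increase the Euclidean distance to $v_t^*$, and the initial squared distance is at most $KdB\Lambda^2$. With $Q_t=N^{-1}\sum_n\mathbb E(E_t^n)^2$, summation over $n$ gives

$$Q_t\le d\Lambda^2(KB+8)N^{-1/2}+2d\,Q_{t+1}.$$

Hence $Q_t\le(2d)^{T-t}\Lambda^2(KB+8)N^{-1/2}$. Apply the Cauchy–Schwarz inequality and (6). ∎

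### 5.2 A Single Asset

Theorem 3 is exponential even for $d=1$, so a different argument is needed. With one asset, the mean of a sample slope is determined by the slopes of the next period. We show that, apart from small fluctuations, a slope moves no more than this target does. The total movement then grows only additively from period to period.

The smoothing below is the one associated with truncated variation (Łochowski (2013)). The final step is a moving comparator argument as in Zinkevich (2003).

**Theorem 4.** *For $d=1$, with the Euclidean projection and $\alpha=N^{-1/2}$,*
$$\bar L_N\le15\,T^4B^{3/2}K^{1/2}\,\ell\,N^{-1/4},\qquad\text{where }\ell=\ln(90\,TKB^2N^4).$$

*Proof.* Divide all profits by $3T$, so that slopes lie in $[-1,1]$. Let $H_t$ map the slopes of period $t+1$ to the expected sample slopes of period $t$. The target in iteration $n$ is $h_t^n=H_t\bar v_{t+1}^{n-1}$. Put $\eta=\ell\sqrt\alpha$. The following lemma is proved in the appendix.

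**Lemma 3.** *With probability at least $1-1/N$, the following holds for every entry $(t,w,r)$, all $0\le n_1<n_2\le N$ and all real $y$. If $\bar v^{n_1}\le y$ and $h^n\le y$ for $n_1<n\le n_2$, then $\bar v^{n_2}<y+\eta$. Likewise, if $\bar v^{n_1}\ge y$ and $h^n\ge y$ for these $n$, then $\bar v^{n_2}>y-\eta$.*

**Part 1: the targets are close to sequences of small variation.**

Let $\epsilon_t=(T-t)\eta$. Define, entry by entry,

$$u_t^0=0,\qquad u_t^n=\operatorname{median}(\bar v_t^n-\epsilon_t,\ u_t^{n-1},\ \bar v_t^n+\epsilon_t),$$

and put $g_t^n=H_tu_{t+1}^{n-1}$. These vectors are nonincreasing in $r$ and obey the same bounds as $\bar v_t$. The vector $g_t^n$ is known before iteration $n$, and $|g_t^n-h_t^n|\le\epsilon_{t+1}$.

Write $\operatorname{TV}$ for total variation over the iterations up to $N$. We claim that, on the event of Lemma 3, each entry satisfies

$$\operatorname{TV}(u_t)\le\operatorname{TV}(g_t)+1.\tag{7}$$

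Group the nonzero moves of $u$ into maximal runs in one direction. Let $n_j$ be the last move of run $j$, and let $n_0=0$. If run $j$ is upward, then

$$\bar v^{n_j}=u^{n_j}+\epsilon_t,\qquad \bar v^{n_{j-1}}\le u^{n_{j-1}}<u^{n_j}.$$

Some $n\in(n_{j-1},n_j]$ must have $g^n>u^{n_j}$. Otherwise Lemma 3, with $y=u^{n_j}+\epsilon_{t+1}$, would give $\bar v^{n_j}<u^{n_j}+\epsilon_t$. Downward runs are symmetric.

Thus $g$ passes beyond the successive peaks and troughs of $u$ in order. Its variation covers all runs except the first, whose length is at most 1. This proves (7).

Let $\pi_t(w)=\mathbb P(W_t=w)$ and

$$P_t=\sum_w\pi_t(w)\sum_r\operatorname{TV}(g_t(w,r)).$$

We have $P_{T-1}=0$. Proposition 1(iii) and (7) give $P_t\le P_{t+1}+B$ on the event of Lemma 3. Since always $P_t\le2BN$, we obtain $\mathbb EP_t\le3BT$.

**Part 2: the visited slopes track their targets.**

Let $D_t^n$ be the largest value of $|\bar v_t^{n-1}-h_t^n|$ at the slopes updated in iteration $n$. Fix $(t,w)$ and follow the squared distance from $\bar v$ to $g$. It starts at no more than $B$. The projection does not increase it, and replacing $g^n$ by $g^{n+1}$ adds at most $4\|g^{n+1}-g^n\|_1$. An update of one entry changes it in conditional expectation by at most

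$$2\alpha(\bar v-g)(h-\bar v)+4\alpha^2\le-\alpha(\bar v-h)^2+\alpha T^2\eta^2+4\alpha^2.$$

Let $S(w)=N^{-1}\sum_n\mathbb E[1_{\{W_t^n=w\}}(D_t^n)^2]$. Summing over $n$, and then over $w$ with weights $\pi_t(w)$, gives

$$\sum_w\pi_t(w)S(w)\le\frac{B+4\,\mathbb EP_t}{\alpha N}+2T^2\eta^2+8\alpha\le23\,BT^2\ell^2N^{-1/2}.$$

Two applications of the Cauchy–Schwarz inequality yield

$$\frac1N\sum_n\mathbb ED_t^n\le\sum_w\sqrt{\pi_t(w)S(w)}\le5\sqrt{KB}\;T\ell N^{-1/4}.$$

Finally, Proposition 1(ii) gives $E_t^n\le D_t^n+\mathbb E[E_{t+1}^n\mid\mathcal F_t^n]$. So (6) implies $L_n\le BT\sum_{t<T}\mathbb ED_t^n$. Multiplying by $3T$ to restore the units completes the proof. ∎

### 5.3 Dependence on the Number of Assets

Consider the separable problems with $d$ assets, horizon at most $T$, and $B,K\le2dT$. Let $C(d,T)$ be the least constant such that $\bar L_N\le C(d,T)N^{-1/5}$ for all these problems and all $N$. The exponent $1/5$ is chosen only to absorb the logarithm in Theorem 4.

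**Corollary 1.** *With the Euclidean projection and $\alpha=N^{-1/2}$, we have $C(1,T)=O(T^6\log2T)$. There are absolute constants $c_1,c_2,T_0>0$ such that*
$$d^{c_1T}\le C(d,T)\le d^{c_2T}\qquad\text{for all }d\ge2,\ T\ge T_0 .$$

*Proof.* The upper bounds follow from Theorems 3 and 4. For the lower bound, use Theorem 1(b) with $k=\lfloor(T-1)/50\rfloor$ and $N=\lceil2^{-k/80}\rho^{-k}/4\rceil$. Since $\rho\le1/2$ and $1/\rho\ge\sqrt d$, for $k\ge6$ we get

$$\bar L_NN^{1/5}\ge\frac{\rho^{1-k/5}\,2^{-11k/400}}{32}\ge\frac{\rho^{1-k/6}}{32}\ge\frac{d^{(k-6)/12}}{32}.\qquad∎$$

## 6 Conclusions

Concavity, network structure and exact separability do not make separable slope learning efficient. With the Euclidean projection and a constant stepsize, the dependence on the horizon changes from polynomial to exponential when a second asset is added. Starting from zero slopes, no count-based stepsize rule restores a polynomial bound under either standard projection. Refitting on all the data does not restore one either.

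Several questions remain open. For two assets and constant loss, our bounds on the number of iterations are $2^{\Omega(T/\log T)}$ and $2^{O(T)}$, which leaves a logarithmic gap in the exponent. The upper bounds are proved only for the Euclidean projection, and their dependence on $N$ is not optimized. The lower bound does not cover stepsizes that react to sample values or to the levels of other assets. Among rules that count visits to levels, it covers only the harmonic one.

## A Appendix

**Proof of Proposition 1.** Replace holding arc $i$ by parallel unit arcs with profits $v_i(1),v_i(2),\dots$. Then $F_t$ is the value of a linear network flow problem with integer optimal solutions, so it is concave in the supplies.

We use two standard facts (Ahuja et al. (1993), chapter 9). A flow is optimal exactly when its residual network has no cycle of positive profit. If one unit of supply is added at a node, the optimal value changes by the largest profit of a simple residual path from that node to the sink. If one unit is removed, the same holds with paths from the sink to the node.

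Among the parallel residual arcs, only those of the slopes adjacent to $R_t(x)$ matter. A simple path with the sink as an endpoint uses at most one holding arc. So, as long as $x$ remains optimal, each sample slope adjacent to $R$ is a maximum or a minimum of terms of the form "constant" or "constant plus one slope adjacent to $R_t(x)$". The constants depend only on $x$ and are at most 3 in absolute value.

(i) The bound follows from this representation. A segment from $v$ to $v'$ splits into finitely many intervals, on each of which one integer flow is optimal. Applying the representation on each interval gives monotonicity and the Lipschitz bound.

(ii) Let $\tilde v=\operatorname{median}(v'-E,\,v,\,v'+E)$, entry by entry. Its vectors are nonincreasing, it agrees with $v$ at the slopes adjacent to $R_t(x)$, and $\|\tilde v-v'\|_\infty\le E$. Hence $x$ is optimal for $\tilde v$, with the same sample slopes as for $v$. The first claim now follows from (i). The second follows because any two values of $V_{\tilde v}-V_{v'}$ differ by at most $dBE$.

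(iii) We use the order argument of Crandall & Tartar (1980). If $v\le v'$, then $0\le F_t(w,R,v')-F_t(w,R,v)\le\|v'-v\|_1$ for every $R$. The differences of the sample slopes are nonnegative by (i), and their sum telescopes to at most $\|v'-v\|_1$. For general $v,v'$, apply this to their entrywise minimum and maximum. ∎

**Proof of Lemma 1.** We use induction on the iterations. Suppose that the current slopes are nonnegative and the tracked ones are at most 2.

*The visited states.* After period 0 the warehouse is full or one unit short. Suppose that it enters dispatch $j$ in this condition.

If $X_j=0$, at most one place remains unfilled. Leaving a shelf place unfilled forfeits at least 3, while leaving the last warehouse place unfilled forfeits $b_t\le2$. So all shelves are filled. If $X_j=s$, at most one place again remains unfilled, so shelf $s$ receives one or two units.

Consequently the state after dispatch $j$ is as follows.

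1. On $A_j$, all shelves are full and the warehouse holds $M_j$ or $M_j-1$. It holds $M_j$ if $Z=1$.
2. On $A_{j-1}\cap\{X_j=s\}$, shelf $s$ holds one or two units and everything else is empty.
3. Outside $A_{j-1}$, everything is empty.

No refill move is feasible in any of these states, so they persist through the block. Every tracked slope has index at least 2, and hence is not adjacent to level zero. This proves the table.

*The samples of $b_t$.* If the next period is a refill period, the shelves are full and no move is possible. The sample then equals $b_{t+1}$.

If the next period is a dispatch, a full warehouse forces every place to be filled. With one unit less, it is feasible to leave the last warehouse place unfilled when the information is 0. When the information is $s$, it is feasible to leave the last place on shelf $s$ unfilled. So the sample is at most $b_{t+1}$ or $a_{t+1,s}$, respectively. At $t=T-1$ it is $Y$.

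*The samples of $a_{t,s}$.* At the end of a block the sample is 1. Otherwise the next period is a refill period. With two units on shelf $s$, no move is feasible. With one unit, doing nothing is feasible, so the sample is at most $a_{t+1,s}$. In an open scenario one can instead refill the shelf from the full warehouse, so the sample is at most $b_{t+1}$.

*The induction step.* These bounds show that the samples of tracked slopes are at most 2.

All samples are also nonnegative. In a dispatch period or in period $T$, an extra unit can use a free place of nonnegative value. In a refill period, an extra unit can stay where it is, unless it lies on a shelf that the given solution fills. In that case one of the units moved to the shelf can stay in the warehouse instead.

Property (2) now preserves the induction hypothesis.

For the refitting version, apply the same bounds to all stored paths, backward in $t$. The last entry of each fitted vector is either zero or lies between the smallest sample of the vector and the mean of its own samples. The induction hypothesis is therefore preserved again. ∎

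**Proof of Lemma 2.** Let $l_0$ be the pick with which the trace reaches block $j$. Condition on:

- the trace up to and including this pick;
- all scenarios with index at least $l_0$;
- the variables $X_1^l,\dots,X_{j-1}^l$ for $l<l_0$.

By Lemma 1, all weights used so far depend only on the first $j-1$ dispatch outcomes of the scenarios. The successors used so far depend only on scenarios with index at least $l_0$. Hence the pairs $(Z^l,X_j^l)$, $l<l_0$, are still independent with their original distribution.

If $X_j^{l_0}=0$, the trace visits only warehouse slopes in block $j$, and no sale occurs there. So suppose that $X_j^{l_0}=s\ge1$. Condition further on the set

$$\{c_1<\dots<c_J\}=\{l<l_0:\ \text{scenario }l\text{ lies in }A_{j-1}\text{ and }X_j^l\in\{0,s\}\}.$$

The pairs $(Z,X_j)$ at these indices are independent and identically distributed. Each is open in block $j$ with probability

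$$\frac{\rho(1-\rho)}{\rho+(1-\rho)/(d-1)}=(1-\rho)^2=1-\theta,$$

where we used $d-1=(1-\rho)^2/\rho^2$.

The next pick is made at the shelf slope of the dispatch period. Let $q_i$ be the weight it gives to $c_i$, so that $\sum_iq_i\le1$. Because the rule is count-based, $q_i$ depends on the pairs at $c_1,\dots,c_{i-1}$ only through the number of them with $X_j=s$. In particular, $q_i$ is invariant under permutations of these pairs.

After picking $c_i$, a sale requires $m$ further picks at the shelf slopes of the first $m$ refill periods, none of them open. These picks are distinct members of $\{c_1,\dots,c_{i-1}\}$. By the table in Lemma 1, their weights are determined by the set $\{c_1,\dots,c_J\}$. The products of these weights, summed over all sequences of $m$ picks, total at most one.

Let $U_i$ be the fraction of the $m$-element subsets of $\{c_1,\dots,c_i\}$ that have no open member, with $U_i=0$ for $i<m$. For any fixed $m$-element subset $S$ of $\{c_1,\dots,c_{i-1}\}$, permutation invariance gives

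$$\mathbb E\big[q_i\,1_{\{S\text{ has no open member}\}}\big]=\mathbb E[q_iU_{i-1}].$$

The conditional probability of a sale in block $j$ is therefore at most

$$\mathbb E\sum_iq_iU_{i-1}\le\mathbb E\max_iU_i.$$

For $i\ge m$, the variable $U_i$ is the conditional probability that none of $c_1,\dots,c_m$ is open, given the number of open members among the first $i$ and the status of all later members. These σ-algebras decrease with $i$. So $(U_i)_{i\ge m}$ is a reverse martingale with mean $\theta^m$.

Doob's maximal inequality gives $\mathbb P(\max_iU_i\ge x)\le\theta^m/x$. Since $U_i\le1$, taking $x=\theta^{m/2}$ yields

$$\mathbb E\max_iU_i\le x+\theta^m/x=\delta.\qquad∎$$

**Proof of Lemma 3.** We first record a property of the Euclidean projection. If $v=\Pi z$ and $\psi$ is differentiable, convex and increasing, then for every $r$,

$$\sum_{r'\ge r}\psi(v(r'))\le\sum_{r'\ge r}\psi(z(r')).\tag{8}$$

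Indeed, the partial sums of $v$ form the least concave majorant of those of $z$ (Robertson et al. (1988), chapter 1). On each maximal interval where $v$ is constant, $z-v$ therefore has sum zero, and it has nonnegative sum over every final segment. Summing $\psi(z)-\psi(v)\ge\psi'(v)(z-v)$ over $r'\ge r$ proves (8).

Fix $(t,w,r)$, $n_1$ and $y$, and work on the event $\bar v^{n_1}(r)\le y$. For $n\ge n_1$ put

$$\Psi^n=\sum_{r'\ge r}\exp\big((\bar v^n(r')-y)/\sqrt\alpha\big).$$

Then $\Psi^{n_1}\le B$. Stop the process just before the first iteration with $h^n(r)>y$. This is a stopping time because $h^n$ is known after iteration $n-1$. Until then, $h^n(r')\le y$ for all $r'\ge r$.

Suppose that an updated entry contributes $e^X$ to $\Psi$. Its sample lies in $[-1,1]$ and has conditional mean at most $y$. By Hoeffding's lemma and convexity, its expected contribution after STEP 3b is at most

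$$e^{(1-\alpha)X+\alpha/2}\le(1-\alpha)e^X+\alpha e^{1/2}\le e^X+2\alpha.$$

At most two entries are updated, and by (8) the projection does not increase $\Psi$. So the stopped process $\Psi^n+4\alpha(N-n)$ is a nonnegative supermartingale. The probability that $\bar v^n(r)$ reaches $y+(\ell-1)\sqrt\alpha$ before stopping is thus at most $(B+4N)e^{1-\ell}$.

The opposite inequality follows in the same way, using the entries $r'\le r$. Take a union bound over both directions, all $(t,w,r,n_1)$, and a grid of at most $3N$ values of $y$ that contains $\pm1$ and has mesh at most $\sqrt\alpha$. The total failure probability is at most

$$6TKBN^2(B+4N)e^{1-\ell}\le1/N.$$

Rounding an arbitrary $y\in[-1,1]$ to the grid costs at most another $\sqrt\alpha$. For $y$ outside $[-1,1]$ the statements are trivial or vacuous. ∎
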